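# The Complexity of Long Feature Paths in $\mathcal{ALC}$ with ExpTime-$\omega$-Admissible Concrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of $\mathcal{ALC}(\mathfrak D)$ ontologies is known to be ExpTime-complete if $\mathfrak D$ is $\omega$-admissible, its constraint satisfaction problem is in ExpTime, and feature paths have length at most two. We keep the assumptions on $\mathfrak D$ and allow paths of any length over non-functional roles, together with Boolean constraints. For ontologies of size $n$ and paths of length $\ell$, consistency is decidable in time $2^{n^{O(\ell)}}$, so it is ExpTime-complete for every fixed $\ell$. For Allen's interval algebra and RCC8, the exponent $O(\ell)$ is optimal and the problem with unbounded $\ell$ is 2ExpTime-complete, even with atomic constraints. For domains with predicates of arity at most two, we prove a dichotomy. If $\ell$ is unbounded and constraints have at most $k$ variables, for any fixed $k\ge 11$, then consistency is ExpTime-complete for dp-minimal domains and 2ExpTime-complete for all others.

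**Keywords:** Description Logics, Concrete Domains, Feature Paths, Complexity, Homogeneous Structures

## 1. Introduction

Concrete domains let a description logic (DL) compare numbers, time intervals or regions that are attached to objects by *features* [2]. The values to be compared are selected by *feature paths*. For example, the inclusion
$$\mathsf{Aircraft}\sqsubseteq\forall\,\mathsf{hasEngine}\ \mathsf{hasPart}\ \mathsf{testPeriod},\ \mathsf{hasFlight}\ \mathsf{period}.\ \mathsf{before}$$
says that all engine parts of an aircraft are tested before any of its flights. Its first path has length three, and neither role in that path is functional.

Lutz and Miličić [3] introduced *$\omega$-admissibility* as a condition that keeps reasoning with general TBoxes decidable. They considered binary predicates, and Baader and Rydval [4] extended the notion to all arities. The standard examples are Allen's interval algebra, RCC8, and $\mathfrak Q=(\mathbb Q,<,=,>)$. Borgwardt, De Bortoli and Koopmann [1] proved that consistency is ExpTime-complete for every such domain whose constraint satisfaction problem (CSP) is in ExpTime. Their theorem covers only paths of the forms $f$ and $rf$, and they leave longer paths open. Later work added nominals and cardinality restrictions [5], as well as inverse roles and Boolean constraints [6], under the same restriction on paths.

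Results on long non-functional paths concern other semantics or particular domains. Carapelle and Turhan [7] compare values that lie along a single chain of objects. Labai, Ortiz and Šimkus [8] prove an ExpTime bound for that logic over the integers. By a translation, they also obtain decidability and upper bounds for comparisons between different paths over the integers and the reals. For equality tests on finite trees, Figueira [9] shows that downward XPath is ExpTime-complete.

In this paper, we remove the restriction on paths from the theorem of [1]. Let $\mathfrak D$ be $\omega$-admissible with a CSP in ExpTime. Write $n$ for the size of the ontology and $\ell$ for its maximal path length, and call the number of variables of a constraint its *width*. We prove the following.

1. Consistency is decidable in time $2^{n^{O(\ell)}}$. It is thus ExpTime-complete for each fixed $\ell$, and in 2ExpTime in general (Theorem 5).
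2. For Allen's algebra and RCC8, it is 2ExpTime-complete and the exponent $O(\ell)$ is optimal, already with atomic constraints (Theorem 14).
3. If neither length nor width is bounded, it is 2ExpTime-complete for every infinite $\mathfrak D$ and ExpTime-complete for every finite $\mathfrak D$ (Theorem 15).
4. Suppose that all predicates have arity at most two, the length is unbounded, and the width is at most a constant $k$. If $\mathfrak D$ is *dp-minimal*, consistency is ExpTime-complete for every $k$. Otherwise it is 2ExpTime-complete for every $k\ge11$ (Theorem 19).

Informally, a domain is dp-minimal if no value has two independent coordinates. A rational number has one coordinate, while an interval has two. For the upper bound in item 4, we show that dp-minimal binary domains can be represented by lexicographically compared tuples of rationals. This is related to the structure theory of Simon [10] and Onshuus and Simon [11], and to the alternative between linear decompositions and coded grids studied by Braunfeld and Laskowski [12]. Our proof is direct and does not use their theorems.

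Some proofs are deferred to the appendix.

## 2. Preliminaries

**Concrete Domains.** All structures have a finite relational signature. A structure is *binary* if its predicates have arity at most two. A *constraint system* over a structure $\mathfrak D$ is a set of atoms $P(v_1,\dots,v_k)$. It is *complete* if it contains exactly one atom for each tuple of its variables whose length is an arity of the signature. The problem $\mathrm{CSP}(\mathfrak D)$ asks whether a finite system is satisfiable in $\mathfrak D$.

**Definition 1** ([1, 3, 4]). A structure $\mathfrak D$ is *ExpTime-$\omega$-admissible* if the following hold.

- (JEPD) For each arity $k$ of the signature, the $k$-ary relations partition $D^k$.
- (JD) Equality has a quantifier-free, equality-free definition.
- (AP) If two finite, complete, satisfiable systems agree on their common variables, their union is satisfiable.
- (Compactness) A countable system is satisfiable if all its finite subsets are.
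- $\mathrm{CSP}(\mathfrak D)$ is in ExpTime.

The *atomic type* $\mathrm{tp}(\bar a)$ of a tuple is the set of atoms, including equalities, that it satisfies. The *age* of a structure is the class of finite structures that embed into it. We call $\mathfrak D$ *universal* if it embeds every countable structure whose age is contained in that of $\mathfrak D$. A structure is *homogeneous* if it is finite or countably infinite and each isomorphism between finite substructures extends to an automorphism.

We use the following standard facts [13]. An age with the amalgamation property is the age of a homogeneous structure. A homogeneous structure is universal, has quantifier elimination, and is, up to isomorphism, the only countable model of its theory.

Let $\mathfrak D$ be ExpTime-$\omega$-admissible, and consider a structure whose age is contained in that of $\mathfrak D$. By JEPD and JD, a solution of the system of all its atoms is an embedding. Hence compactness makes $\mathfrak D$ universal, and AP yields a homogeneous structure $\mathfrak H_{\mathfrak D}$ with the same age (see also [4]). The atomic types of its $\kappa$-tuples can be listed in time $2^{\mathrm{poly}(\kappa)}$ by testing all complete systems on $\kappa$ variables.

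**Ontologies with Long Feature Paths.** A feature $f$ denotes a partial function $f^{\mathcal I}\colon\Delta^{\mathcal I}\to D$. A *feature path* $p=r_1\dots r_jf$, where $j\ge0$ and the $r_i$ are role names, has *length* $j+1$. The set $p^{\mathcal I}(d)$ consists of the $f$-values of all elements reachable from $d$ along $r_1\dots r_j$.

A *CD-restriction* of *width* $k$ has the form $\exists p_1,\dots,p_k.\varphi$, where $\varphi(x_1,\dots,x_k)$ is a quantifier-free formula over $\mathfrak D$. It holds at $d$ if some tuple in $p_1^{\mathcal I}(d)\times\dots\times p_k^{\mathcal I}(d)$ satisfies $\varphi$. We write $\forall \bar p.\varphi$ for $\neg\exists\bar p.\neg\varphi$. A restriction is *atomic* if $\varphi$ is $P(x_1,\dots,x_k)$.

The logic $\mathcal{ALC}^*(\mathfrak D)$ extends $\mathcal{ALC}$ by all CD-restrictions, and $\mathcal{ALC}^*_k(\mathfrak D)$ extends it by those of width at most $k$. An ontology consists of a TBox $\mathcal T$ of concept inclusions and an ABox $\mathcal A$ of concept and role assertions. The logic of [1] is the fragment with atomic restrictions and paths of length at most two.

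The domain is always fixed. We take $\top,\neg,\sqcap,\exists$ as primitive, and count repeated subconcepts once when measuring size. All ExpTime lower bounds below are inherited from $\mathcal{ALC}$ [14].

## 3. Consistency in $\mathcal{ALC}^*(\mathfrak D)$

For the upper bounds, we also allow restrictions $\exists P_1,\dots,P_k.\varphi$ in which each $P_i$ is a finite *set* of paths, with $P_i^{\mathcal I}(d)=\bigcup_{p\in P_i}p^{\mathcal I}(d)$. This lets us remove the ABox.

Consider a concept $C_0$ and a TBox $\mathcal T$ of total size $n$, with paths of length at most $\ell$, where $1\le\ell\le n$. A *direction* is a pair $(r,i)$ of a role name from the input and a number $1\le i\le \ell n$. A *tree model* of $(C_0,\mathcal T)$ is a model of $\mathcal T$ whose domain is a prefix-closed set of words over directions. Its root must satisfy $C_0$, and the $r$-successors of $d$ are its children $d\,(r,i)$. For a word $w$ over directions, $\mathrm{role}(w)$ is the corresponding word of role names.

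**Lemma 2.** *From an ontology with TBox $\mathcal T$, one can compute in polynomial time a concept $C_0$ such that, over any domain, the ontology is consistent iff $(C_0,\mathcal T)$ has a tree model. Path length and width do not increase.*

The proof is in the appendix. The values used in a tree model form a countable substructure of the domain. Consequently, *universal domains with the same age have the same consistent ontologies*.

Let $\mathcal M$ consist of the subconcepts of $(C_0,\mathcal T)$ and their negations. A *concept type* is a subset of $\mathcal M$ that respects $\top$, $\neg$, $\sqcap$ and the inclusions of $\mathcal T$.

### 3.1. The Elimination Algorithm

We state the elimination method of [1] in a form that can be used several times. As in [6], concrete values are chosen from the root downwards.

**Definition 3.** Let $\mathfrak S$ be a homogeneous structure, and suppose that there are at most $\kappa$ directions. A *frame* of size $\kappa$ consists of a string of at most $\kappa$ bits and a tuple of at most $\kappa$ elements of $\mathfrak S$. The string specifies, among other things, a set of *child directions*. The *abstraction* of a frame, or of a pair of frames, consists of the strings and the atomic type of the concatenated tuples.

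A *frame system* specifies which frames are *admissible*, which are *initial*, and which pairs are *compatible* in each direction. These properties must depend only on abstractions. A *run* labels a tree of words over directions with admissible frames, such that the root is initial, every node has exactly the specified children, and every node is compatible with each child in the respective direction.

> **Algorithm 1.**
> 1. Let $S$ be the set of abstractions of admissible frames.
> 2. Remove $\alpha$ from $S$ if it has a child direction in which no compatible pair has first abstraction $\alpha$ and second abstraction in $S$. Repeat until nothing changes.
> 3. Accept iff $S$ contains an initial abstraction.

**Lemma 4.** *Algorithm 1 accepts iff there is a run. It takes time $2^{\mathrm{poly}(\kappa)}$ if this time suffices to list the atomic types of $2\kappa$-tuples and to test the three properties on abstractions.*

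*Proof.* Abstractions that occur in a run are never removed. Conversely, start with an initial frame whose abstraction survives. Given a frame $F$ with a surviving abstraction and a child direction, there is a compatible pair $(F',G)$ such that $F'$ has the abstraction of $F$ and that of $G$ survives. Some automorphism maps $F'$ to $F$, and we label the child with the image of $G$. Repeating this builds a run. The time bound holds because there are $2^{\mathrm{poly}(\kappa)}$ abstractions of pairs. ∎

**Theorem 5.** *Let $\mathfrak D$ be ExpTime-$\omega$-admissible. Consistency of $\mathcal{ALC}^*(\mathfrak D)$ ontologies of size $n$ with paths of length at most $\ell$ is decidable in time $2^{n^{O(\ell)}}$. It is ExpTime-complete for each fixed $\ell$, and in 2ExpTime in general.*

*Proof.* We work over $\mathfrak H_{\mathfrak D}$. A frame is a tree of words over directions of depth at most $\ell$, with a concept type and a partial assignment of feature values at each node. Its size is $n^{O(\ell)}$.

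It is admissible if its root type $t$ satisfies two conditions. First, $\exists r.C\in t$ iff the type of some $r$-child contains $C$. Second, a CD-restriction belongs to $t$ iff it holds at the root of the frame. The frame is initial if $C_0\in t$. A pair $(F,G)$ is compatible in direction $x$ if the subtree of $F$ at $x$ is $G$ cut off at depth $\ell-1$.

A tree model gives a run by labelling each node with the part of the model up to depth $\ell$ below it. Conversely, take a run. By induction on $|w|\le\ell$, the frame at $d$ contains $w$ iff $dw$ is a node of the run, and then the label of $w$ is the root label of the frame at $dw$. Interpret concept names and features by the root labels. Induction on concepts shows that the root type at $d$ consists of the concepts in $\mathcal M$ that hold at $d$. Lemmas 2 and 4 give the bound. ∎

## 4. Lexicographic Domains

The frames above contain exponentially many values. We now describe domains for which polynomially many suffice.

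For words $u,v$ over $\mathbb Q$, let $\mathrm{cmp}(u,v)=0$ if one is a prefix of the other. Otherwise let $j$ be the first position at which they differ, and let $\mathrm{cmp}(u,v)$ be $(j,<)$ or $(j,>)$ according to the order of $u_j$ and $v_j$.

**Definition 6.** A structure $\mathfrak L$ is *lexicographic* if there is a finite set $\Gamma$ of *sorts*, with dimensions $h(\gamma)\ge0$, such that

- the elements of $\mathfrak L$ are the pairs $(\gamma,u)$ with $\gamma\in\Gamma$ and $u\in\mathbb Q^{h(\gamma)}$, and
- the atomic type of a tuple depends only on its sorts and on the values of $\mathrm{cmp}$ between its words.

Examples are $\mathfrak Q$, all finite structures, and the rationals with betweenness or cyclic order.

Every lexicographic $\mathfrak L$ is universal. Indeed, take a countable structure whose finite substructures embed into $\mathfrak L$. König's lemma gives sorts for its elements and a total preorder on all their coordinates, such that each finite part is induced by an embedding. It remains to embed the resulting countable linear order into $\mathbb Q$.

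Fix $\mathfrak L$ and a width $k$, and let $h$ be the largest dimension. Let $\mathfrak T$ be the set of words over $\mathbb Q$ of length at most $h$, with predicates for the lengths and for the values of $\mathrm{cmp}$. We view $\mathfrak T$ as an ordered tree, and write ${\uparrow}u$ for the set of its words with prefix $u$.

A finite partial isomorphism of $\mathfrak T$ extends to prefixes. It then extends to all of $\mathfrak T$ by choosing an automorphism of $(\mathbb Q,<)$ at each node. So $\mathfrak T$ is homogeneous. Its atomic types of $\kappa$-tuples are all realized with letters from $\{1,\dots,\kappa\}$, so they can be listed in exponential time.

### 4.1. Certificates for Universal Restrictions

A *marking* $\mu$ assigns to each word $u$ a set of pairs $(i,\gamma)$ with $1\le i\le k$ and $h(\gamma)=|u|$. Only finitely many of these sets may be non-empty. The intended meaning of $(i,\gamma)\in\mu(u)$ is that $(\gamma,u)\in P_i^{\mathcal I}(d)$.

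A *pattern* consists of a set $I\subseteq\{1,\dots,k\}$, a sort for each $i\in I$, and a value of $\mathrm{cmp}$ for each pair from $I$. The set $\Pi$ of patterns has constant size. The *profile* $\mathrm{prof}_\mu(Y)$ of a set $Y$ of words is the set of patterns of the families $(\gamma_i,u_i)_{i\in I}$ with $u_i\in Y$ and $(i,\gamma_i)\in\mu(u_i)$. It always contains the empty pattern. Under the intended marking, $\exists\bar P.\varphi$ fails at $d$ iff $\mathrm{prof}_\mu({\uparrow}\varepsilon)$ contains no pattern of a tuple satisfying $\varphi$.

For $q,q'\subseteq\Pi$, let $q\oplus_jq'$ consist of all combinations of a pattern in $q$ and a pattern in $q'$ with disjoint index sets. An index of the first pattern is compared to an index of the second by $0$ if its sort has dimension $j$, and by $(j+1,<)$ otherwise. This operation is monotone in both arguments. If $v$ is a child of $u$, and $Y$ consists of $u$ and the sets ${\uparrow}v'$ for some children $v'<v$ of $u$, then
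$$\mathrm{prof}_\mu(Y\cup{\uparrow}v)=\mathrm{prof}_\mu(Y)\oplus_{|u|}\mathrm{prof}_\mu({\uparrow}v).\tag{1}$$

As in greedy subsequence matching, we scan the children from left to right and remember only those at which the profile grows.

**Definition 7.** A *tag* for a word $u$ consists of a set $M(u)$ of marks, a chain $q_0\subseteq\dots\subseteq q_s\subseteq\Pi$ with $s\le|\Pi|$, and children $v_1<\dots<v_s$ of $u$, called *landmarks*. Here $q_0$ must be the profile of $\{u\}$ under the marks $M(u)$. We put $\mathrm{top}(u)=q_s$.

An assignment of tags to a prefix-closed set $V$ is a *valid tagging* if $V$ contains all landmarks and the following hold for every $u\in V$ and every child $v\in V$ of $u$:

- if $v=v_i$, then $q_{i-1}\oplus_{|u|}\mathrm{top}(v)\subseteq q_i$;
- if $v$ is not a landmark and exactly $i$ landmarks of $u$ are smaller than $v$, then $q_i\oplus_{|u|}\mathrm{top}(v)\subseteq q_i$.

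**Lemma 8.** *Let $\mu$ be a marking.*

*(a) There is a valid tagging of $\mathfrak T$ with $M(u)=\mu(u)$ and $\mathrm{top}(u)=\mathrm{prof}_\mu({\uparrow}u)$ for all $u$.*

*(b) Suppose that $V$ contains all marked words and has a valid tagging with $\mu(u)\subseteq M(u)$ for all $u\in V$. Then $\mathrm{prof}_\mu({\uparrow}u)\subseteq\mathrm{top}(u)$ for all $u\in V$.*

*Proof.* For (a), start with the profile of $\{u\}$. Using (1), add in increasing order the finitely many sets ${\uparrow}v$ that contain a marked word, where $v$ is a child of $u$. Take the distinct profiles as the $q_i$, and the children that cause an increase as the landmarks. A child without marks below it has only the empty pattern, which is neutral for $\oplus$.

For (b), use induction on $h-|u|$ and perform the same scan. All scanned children lie in $V$, since $V$ is prefix-closed. By (1), monotonicity and validity, the profile after adding ${\uparrow}v$ is contained in $q_i$, where $i$ is the number of landmarks $\le v$. ∎

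### 4.2. Small Frames

We define a frame system over $\mathfrak T$. A frame at a node $e$ contains a concept type $t(e)$, the child directions together with the concept types of the children, and a partial assignment of feature values. It also contains a non-empty prefix-closed *bag* $V(e)$ of words, of a polynomial size fixed in Lemma 10. The word of every value mentioned in the frame must lie in the bag.

Finally, the frame contains a list of between $1$ and $\ell$ *records*. Record $j$ describes the ancestor $d$ at distance $j$, with record $0$ describing $e$ itself. It stores the word $w$ of length $j$ with $e=dw$. For each restriction $R=\exists\bar P.\varphi$ in $\mathcal M$, it also stores one of the following.

- A *witness list*. It has a triple $(w_i,f_i,a_i)$ for each variable of $R$, where $w_i$ is a word over directions with $\mathrm{role}(w_i)f_i\in P_i$. The values $\bar a$ must satisfy $\varphi$.
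- A valid tagging of $V(e)$ such that $\mathrm{top}(\varepsilon)$ contains no pattern of a tuple satisfying $\varphi$.

A frame is admissible if it satisfies the following conditions.

1. We have $\exists r.C\in t(e)$ iff the type of some $r$-child contains $C$.
2. We have $R\in t(e)$ iff record $0$ has a witness list for $R$.
3. For each triple of a witness list in a record with word $w$: if $w=w_i$, then $f_i(e)=a_i$, and if $wx$ is a prefix of $w_i$, then $x$ is a child direction.
4. For each tagging for $R$ in a record with word $w$: if $\mathrm{role}(w)f\in P_i$ and $f(e)=(\gamma,u)$, then $(i,\gamma)\in M(u)$.

A frame is initial if it has only record $0$ and its type contains $C_0$.

Compatibility in direction $x$ requires that the child has the announced type. In addition, the child has a record $j+1$ exactly for each record $j<\ell-1$ of the parent. That record extends $w$ by $x$ and has the same witness lists. Its taggings agree with those of the parent, including the landmarks, on all words common to the two bags.

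**Lemma 9 (Soundness).** *If there is a run, then $(C_0,\mathcal T)$ has a tree model over $\mathfrak L$.*

*Proof.* The same word may occur in unrelated parts of the run with different tags, so we first separate such occurrences. An *occurrence* is a pair $(e,u)$ with $u\in V(e)$. Call $(e,u)$ and $(e',u')$ equivalent if $u=u'$ and this word lies in every bag on the path between $e$ and $e'$.

Bags are prefix-closed, so the equivalence classes form a tree of depth at most $h$. The parent of the class of $(e,uc)$ is the class of $(e,u)$. Order the children of each class by their last letter, breaking ties arbitrarily. All these orders are countable, so the tree embeds into $\mathfrak T$, preserving the root, parents and the order of siblings. Let $\iota(e,u)$ be the image of the class of $(e,u)$. For each $e$, the map $\iota(e,\cdot)$ preserves lengths and $\mathrm{cmp}$ on $V(e)$.

Define $\mathcal I$ on the nodes of the run. Concept names are interpreted according to the types. If the frame at $e$ has $f(e)=(\gamma,u)$, put $f^{\mathcal I}(e)=(\gamma,\iota(e,u))$. We show that a restriction $R=\exists\bar P.\varphi$ holds at $d$ iff $R\in t(d)$. The lemma then follows by induction on concepts, using condition 1.

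Let $R\in t(d)$. By condition 3, each node $dw_i$ exists and its frame has $f_i(dw_i)=a_i$. Write $a_i=(\gamma_i,u_i)$. The witness list is copied along the path to $dw_i$, so $u_i$ stays in the bags and $\iota(dw_i,u_i)=\iota(d,u_i)$. Hence the values $f_i^{\mathcal I}(dw_i)$ have the same pattern as $\bar a$, and they satisfy $\varphi$.

Let $R\notin t(d)$. Let $U$ be the finite set of nodes $dw$ with $|w|<\ell$, and put
$$V=\{\iota(e,u)\mid e\in U,\ u\in V(e)\}.$$
Give $\iota(e,u)$ the tag that $u$ has for $R$ in the record of $e$ about $d$, with each landmark $v$ replaced by $\iota(e,v)$.

This is well defined. If $(e,u)$ and $(e',u)$ are equivalent and $e,e'\in U$, then the path between these nodes stays in $U$, and $u$ has the same tag all along it. Its landmarks therefore lie in all bags on the path, and they have the same images at $e$ and $e'$.

The tagging is valid. Each validity condition concerns a word $\iota(e,v)$, its parent, and the landmarks of that parent. All of these are images of words in the single bag $V(e)$, where the condition holds.

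By condition 4, Lemma 8(b) applies to the marking given by the sets $P_i^{\mathcal I}(d)$. Its profile is thus contained in $\mathrm{top}(\varepsilon)$, and $R$ fails at $d$. ∎

**Lemma 10 (Completeness).** *If $(C_0,\mathcal T)$ has a tree model over $\mathfrak L$, then there is a run with bags of polynomial size.*

*Proof.* For each node $d$ and each restriction $R$ that holds at $d$, choose a witness list. For each $R$ that fails at $d$, apply Lemma 8(a) to the intended marking to obtain a tagging of $\mathfrak T$.

At a node $e$, at most $\ell n$ of these lists and taggings belong to ancestors at distance less than $\ell$. Start with $\varepsilon$, the words of the feature values of $e$, and the words in those lists. Close this set under prefixes, and then under the landmarks of those taggings. Let $V(e)$ be the result.

A word has at most $\ell n|\Pi|$ such landmarks, and all of them are its children. So $V(e)$ is prefix-closed, and
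$$|V(e)|\le(h+1)(1+n+\ell n)(1+\ell n|\Pi|)^h.$$
This is polynomial in $n$, since $h$ and $|\Pi|$ are constants, and we use it as the bound on bags. Restricting the taggings to the bags gives a run. ∎

Lemmas 2, 4, 9 and 10 give the following result.

**Theorem 11.** *For every lexicographic structure $\mathfrak L$ and every fixed $k$, consistency in $\mathcal{ALC}^*_k(\mathfrak L)$ is ExpTime-complete.*

## 5. Lower Bounds

We store configurations of a Turing machine in the leaves of trees, as is common in 2ExpTime-hardness proofs for DLs (see, e.g., [17]). The difficulty is to compare corresponding leaves of two trees, since a path reaches all leaves at once. We do this by forcing corresponding leaves to carry the same concrete value.

Let $m\ge1$, let $b$ be a positive multiple of $4$, and put $N=b^m$. Indices $i<N$ are written with $m$ digits in base $b$, most significant first. An *index set* is given by a set of allowed values for each digit. Singletons and residue classes modulo $4$ are index sets.

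A *row* is a sequence $(x_i,\bar w_i)_{i<N}$ of tuples of values of a fixed length. Its coordinates are called *columns*, and the $x_i$ are its *keys*. A *test* is a formula $\varphi$ in which each variable is assigned one of two rows, a column and an index set. A pair of rows *passes* the test if $\varphi$ holds whenever every variable independently takes a value from its assigned entries.

**Definition 12.** A *synchronizer* for $\mathfrak D$ consists of a fixed quantifier-free formula $\theta(x,y,\bar w)$ and, for all $b$ and $m$, a list of quantifier-free tests computable in time polynomial in $b+m$. A row is *legal* if $\theta(x_i,x_{i+1},\bar w_i)$ holds for all $i<N-1$. We require the following.

- (S1) Some legal row has pairwise distinct keys and passes all tests when paired with itself.
- (S2) If two legal rows pass all tests and have the same key at index $0$, then they have the same key at every index.

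The *width* of the synchronizer is the largest number of variables of $\theta$ or of a test.

**Lemma 13.** *If $\mathfrak D$ has a synchronizer, then consistency in $\mathcal{ALC}^*(\mathfrak D)$ is 2ExpTime-hard. Moreover, there is $\epsilon>0$ such that, for each fixed $\ell\ge3$, consistency with paths of length at most $\ell$ is not decidable in time $2^{O(n^{\epsilon\ell})}$. If the synchronizer has width at most $k$, where $k\geq 2$, both statements hold for $\mathcal{ALC}^*_k(\mathfrak D)$.*

*Proof.* Take an alternating Turing machine and an input on which all computations halt and use at most $N$ cells. Assume that each non-halting configuration has two successors, numbered $e=0,1$. A configuration is a word of length $N$, with the state attached to the scanned letter.

The *window* of a position consists of its letter and the two neighbouring letters, with $\#$ beyond the ends. The letter at a position in successor $e$ is a function $\mathrm{next}_e(\sigma)$ of the old window $\sigma$.

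We use roles $r,s_0,s_1$, level names $L_0,\dots,L_m$, digit names $B_{j,c}$, and window names $A_\sigma$. There is a feature for each column: $f$ for the keys and $\bar g$ for the others. For an index set $I$ with allowed digits $I_1,\dots,I_m$, let $[I]$ be the conjunction of $L_m$ and the concepts $\bigsqcup_{c\in I_j}B_{j,c}$.

For a column feature $g$ and a concept $C$, we write $g|C$ for a fresh feature with the axiom $L_m\sqcap C\sqsubseteq\exists g,(g|C).{=}$. The TBox has the following further axioms.

1. *Trees.* For all $j,c$, we include $L_{j-1}\sqsubseteq\exists r.(L_j\sqcap B_{j,c})$ and $B_{j,c}\sqsubseteq\forall r.B_{j,c}$. Different values of a digit are disjoint. Each element of $L_m$ has exactly one window and has all column features defined. Windows in $[\{0\}]$ begin with $\#$, and windows in $[\{N-1\}]$ end with $\#$.

2. *Neighbours.* Let $1\le j\le m$ and $c<b-1$. Let $I$ contain the indices with digit $j$ equal to $c$ and all later digits equal to $b-1$. Let $I'$ contain those with digit $j$ equal to $c+1$ and all later digits equal to $0$. With $\rho=r^{m-j+1}$, we include
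$$L_{j-1}\sqsubseteq\forall\,\rho(f|[I]),\ \rho(f|[I']),\ \rho(\bar g|[I]).\ \theta .$$
We also include $L_{j-1}\sqcap\exists\rho.([I]\sqcap A_\sigma)\sqcap\exists\rho.([I']\sqcap A_\tau)\sqsubseteq\bot$ whenever the last two letters of $\sigma$ are not the first two letters of $\tau$. Here $\exists\rho$ abbreviates nested existential restrictions.

3. *Tests.* For each $e$ and each test $\varphi$, we include $L_0\sqsubseteq\forall\bar p.\varphi$. A variable with column $g$ and index set $I$ gets the path $r^m(g|[I])$ if it refers to the first row, and $s_er^m(g|[I])$ otherwise. We do the same for the additional test that the two keys at index $0$ are equal.

4. *Transitions.* Whenever the middle letter of $\tau$ is not $\mathrm{next}_e(\sigma)$, we include
$$L_0\sqsubseteq\forall\, r^m(f|A_\sigma),\ s_er^m(f|A_\tau).\ {\ne}.$$

5. *States.* Suppose that the middle letter of $\sigma$ carries a state. Then $L_0\sqcap\exists r^m.A_\sigma$ is included in $\exists s_0.L_0\sqcap\exists s_1.L_0$ if the state is universal, in $\exists s_0.L_0\sqcup\exists s_1.L_0$ if it is existential, and in $\bot$ if it is rejecting.

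The ABox says that an individual belongs to $L_0$ and that the middle letters at its leaves spell the initial configuration. This takes one conjunct for each input position and one for all remaining positions.

Suppose that the machine accepts. Replace each configuration of an accepting computation tree by a full $b$-ary tree of depth $m$, and connect the roots by $s_0$ and $s_1$. In each tree, put the windows and the row from (S1) on the leaves. Leave $g|C$ undefined outside $L_m\sqcap C$. Each axiom in item 2 then speaks about two consecutive leaves. Item 3 holds by (S1), and item 4 holds because different indices have different keys. The other axioms are immediate.

Conversely, take a model. For each $d\in L_0$, choose witnesses for item 1 level by level. This selects a leaf for each index. By item 2, these leaves carry a legal row and the windows of a word $\mathrm{conf}(d)$.

Let $\mathrm{conf}(d)$ be a non-halting configuration, and let $d'\in L_0$ be an $s_e$-successor of $d$. By item 3 and (S2), the two rows have the same keys. By item 4, $\mathrm{conf}(d')$ is therefore successor $e$ of $\mathrm{conf}(d)$. Since all computations halt, item 5 yields an accepting computation tree.

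On inputs of length $\nu$, the ontology has size $O((b+m+\nu)^c)$, where $c$ depends only on the synchronizer. Its paths have length at most $m+2$. Taking $b=4$ and $m$ polynomial in $\nu$ proves hardness, because alternating exponential space equals 2ExpTime [15].

Now fix $m=\ell-2\ge1$. The time hierarchy theorem gives a language that is decidable in time $2^{O(\nu^m)}$ but not in time $2^{\nu^m}$. By [15], it is accepted in alternating space $O(\nu^m)$, so we can take $b=O(\nu)$. An algorithm as in the statement would decide this language in time $2^{O(\nu^{c\epsilon\ell})}$. As $\ell\le3m$, this is impossible for $\epsilon=1/(4c)$. ∎

**Theorem 14.** *For Allen's interval algebra and for RCC8, consistency with paths of unbounded length is 2ExpTime-complete. There is $\epsilon>0$ such that, for each fixed $\ell\ge3$, consistency with paths of length at most $\ell$ is not decidable in time $2^{O(n^{\epsilon\ell})}$. Both statements hold already for atomic restrictions.*

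*Proof.* In both domains, a formula with two variables is equivalent to a disjunction of basic relations. Restrictions of width two are therefore Boolean combinations of atomic ones. By Theorem 5 and Lemma 13, it suffices to give synchronizers of width two. Their rows consist of keys only.

For Allen's algebra, let $\theta$ be *meets*. The only test says that no key of the first row *starts* or *is started by* a key of the second. The row $x_i=[i,i+1]$ satisfies (S1). If two legal rows have $x_i=y_i$, then $x_{i+1}$ and $y_{i+1}$ have the same left endpoint, so the test makes them equal. This proves (S2).

For RCC8, let $\theta$ be TPP. The tests say that keys of the two rows at indices of equal parity are related by EQ, NTPP or its converse. For (S1), let $x_i$ be the closed disc whose diameter is the segment $[-\lceil i/2\rceil-1,\lfloor i/2\rfloor+1]$ of the horizontal axis. Then $x_i$ touches $x_{i+1}$ from the inside and lies in the interior of $x_{i+2}$.

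For (S2), suppose that $x_i=y_i$. If $x_{i+1}\mathrel{\mathrm{NTPP}}y_{i+1}$, then $x_i\mathrel{\mathrm{NTPP}}y_{i+1}$, which contradicts $y_i\mathrel{\mathrm{TPP}}y_{i+1}$. The converse relation is excluded in the same way. Hence $x_{i+1}=y_{i+1}$. ∎

**Theorem 15.** *Let $\mathfrak D$ be ExpTime-$\omega$-admissible. With no bound on length or width, consistency in $\mathcal{ALC}^*(\mathfrak D)$ is 2ExpTime-complete if $\mathfrak D$ is infinite, and ExpTime-complete if $\mathfrak D$ is finite.*

*Proof.* For infinite $\mathfrak D$, let $\theta$ be always true and use the test
$$\Big(\bigwedge_{j\le m}\ \bigvee_{c<b}\ (x=u_{j,c}\wedge y=v_{j,c})\Big)\to x=y .$$
Here $x$ and $y$ range over all keys of the first and second row, respectively. The variables $u_{j,c}$ and $v_{j,c}$ range over the keys of these rows whose index has digit $j$ equal to $c$.

Any row with distinct keys satisfies (S1). For (S2), the premise can be satisfied with $x=x_i$ and $y=y_i$, for every $i$. Now apply Lemma 13 and Theorem 5.

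For finite $\mathfrak D$, use frames that store, for a node and each of its children, a concept type and a set $S_p\subseteq D$ for every non-empty suffix $p$ of an input path. Require that $|S_f|\le1$ and that $S_{rp}$ is the union of the sets $S_p$ of the $r$-children. Require also that the type of the node agrees with these sets and with the types of the children. A frame is initial if its type contains $C_0$, and compatibility means that a child carries the announced data.

Induction on $p$ gives $S_p=p^{\mathcal I}(d)$ in the interpretation read off a run. So runs correspond to tree models. The frames have polynomial size, and Lemma 4 applies. ∎

## 6. A Dichotomy for Binary Domains

In a binary structure, the atomic type of a tuple is determined by the types of its pairs. A sequence $a_1,\dots,a_n$ is *indiscernible* if all $a_i$ have the same atomic type and all pairs $(a_i,a_j)$ with $i<j$ have the same atomic type. An element $c$ *splits* a set or sequence if $\mathrm{tp}(a,c)$ is not the same for all its members $a$.

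**Definition 16.** For $n\ge2$, an *$n$-cross* consists of two indiscernible sequences $a_1,\dots,a_n$ and $b_1,\dots,b_n$, with $\mathrm{tp}(a_i,b_j)$ independent of $i$ and $j$, and an element that splits both. A binary domain is *dp-minimal* if it has no $n$-cross for some $n\ge2$.

This property depends only on the age. It is the usual dp-minimality [16] of $\mathfrak H_{\mathfrak D}$, written out using quantifier elimination; we use only the definition above. For example, $\mathfrak Q$ has no 2-cross, whereas an interval can split one sequence with each of its endpoints.

**Lemma 17.** *Every dp-minimal binary homogeneous structure $\mathfrak H$ has the same age as a lexicographic structure.*

*Proof.* Fix $n_0\ge2$ such that there is no $n_0$-cross. An *orbit* is the set of all elements of one atomic type, and its *weight* is the number of atomic types of triples in it. The *type of $a$ over a set $C$* is the function $c\mapsto\mathrm{tp}(a,c)$ on $C$.

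Homogeneity is preserved by adding unary predicates for the types over a finite set, and by restricting to a union of orbits. Adding unary predicates and passing to substructures do not create crosses.

We use lexicographic induction, over all binary signatures, on the pair consisting of the largest weight $s$ and the number of orbits of weight $s$. If $\mathfrak H$ is empty or $s=1$, then $\mathfrak H$ is finite, and sorts of dimension $0$ suffice. So let $s>1$.

Call an orbit $X$ *layered* if there is an atomic type $q$ of pairs whose complement on $X$ is a preorder with infinitely many equivalence classes. The three claims below are proved in the appendix.

**Claim A.** *If no orbit of weight $s$ is layered, then $\mathfrak H$ has the same age as a reduct of a binary homogeneous structure without $n_0$-crosses whose orbits all have weight less than $s$.*

Reducts of lexicographic structures are lexicographic, so this case is settled by induction. Now let $X$ be a layered orbit of weight $s$. Let $W\supseteq X$ be the set of elements that split $X$, and let $Z$ be its complement. Both are unions of orbits.

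**Claim B.** *There is a map $\pi\colon W\to\mathbb R$ with the following properties. Here $J,J'$ are non-empty open intervals, possibly unbounded, and $W_J=\pi^{-1}(J)$.*

1. *Automorphisms of $\mathfrak H$ preserve the relation $\pi(w)=\pi(w')$.*
2. *Let $J'\subseteq J$, and let $F\subseteq W_J$ and $C\subseteq H\setminus W_J$ be finite. Some automorphism fixes $C$ pointwise and maps $F$ into $W_{J'}$.*

**Claim C.** *For this map, the number of types over $H\setminus W_J$ realized in $W_J$ has a finite bound independent of $J$.*

*Colours on $W$.* Choose $J$ for which this number is largest. The *colour* of $w\in W_J$ is its type over $H\setminus W_J$. Choose a finite $C\subseteq H\setminus W_J$ such that the type over $C$ determines the colour.

By Claim B(2), all colours occur in $W_{J'}$ for every $J'\subseteq J$. Types over $H\setminus W_{J'}$ refine colours, and by maximality there are no more of them than colours. Hence elements of $W_{J'}$ with the same colour have the same type over $H\setminus W_{J'}$.

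It follows that, for $w,v\in W_J$ with $\pi(w)<\pi(v)$, the type $\mathrm{tp}(w,v)$ depends only on the two colours. Indeed, let $w',v'$ be another such pair with the same colours. Choose $w''\in W_J$ with the colour of $w$, to the left of all four elements. The previous paragraph, applied to three suitable intervals, gives
$$\mathrm{tp}(w,v)=\mathrm{tp}(w'',v)=\mathrm{tp}(w'',v')=\mathrm{tp}(w',v').\tag{2}$$

*The remainder $Z$.* By Claim C for the interval $\mathbb R$, the elements of $W$ have finitely many types over $Z$. Let $C'\subseteq W$ be a finite set of representatives. The type of $z\in Z$ over $C'$ determines its type over $W$, and we call it the colour of $z$. For $z\in Z$ and $w\in W_J$, the type $\mathrm{tp}(z,w)$ then depends only on the two colours.

With predicates for the colours, $Z$ is homogeneous. Having the same type over $W$ is invariant under automorphisms of $\mathfrak H$, so this relation is a union of atomic types. If it divides an orbit, each part omits a type of pairs and has smaller weight. Since $X$ is disjoint from $Z$, the induction hypothesis applies. It gives a lexicographic structure $\mathfrak L_0$ with the age of the coloured $Z$.

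*The fibres.* A *fibre* is a non-empty set $\pi^{-1}(\xi)$ with $\xi\in J$, equipped with predicates for the colours. A colour-preserving isomorphism between non-empty finite subsets of fibres extends to an automorphism that fixes $C$. By Claim B(1), this automorphism maps the one fibre onto the other. Thus fibres are homogeneous, and fibres that share a colour are isomorphic.

Every orbit of $\mathfrak H$ in $W$ contains elements with different values of $\pi$, by Claim B(2). By Claim B(1), the type of such a pair does not occur within a fibre. So all orbits of a fibre have weight less than $s$. The induction hypothesis gives lexicographic structures $\mathfrak L_1,\dots,\mathfrak L_r$ with the ages of the finitely many isomorphism types of fibres.

*Assembly.* Let $\mathfrak L$ consist of $\mathfrak L_0$ and a copy of $\mathfrak L_i$ for each $(t,i)\in\mathbb Q\times\{1,\dots,r\}$. In copy $(t,i)$, we prefix all words with $t$. Order the copies lexicographically by $(t,i)$. Types between different copies are given by their order and the colours, as in (2). Types between $\mathfrak L_0$ and a copy are given by the colours. Sorts determine colours, so $\mathfrak L$ is lexicographic.

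By Claim B(2), any finite subset of $\mathfrak H$ can be moved into $Z\cup W_J$. It then embeds into $\mathfrak L$, fibre by fibre.

Conversely, take a finite subset of $\mathfrak L$. Embed its part in $\mathfrak L_0$ into $Z$, and its part in each copy into a fibre, preserving colours. Using Claim B(2) with the set $C$, move the latter parts separately into disjoint subintervals of $J$ in the required order. This preserves colours and yields an embedding. So $\mathfrak L$, without the colour predicates, has the age of $\mathfrak H$. ∎

**Lemma 18.** *If a binary ExpTime-$\omega$-admissible domain $\mathfrak D$ is not dp-minimal, it has a synchronizer of width at most $11$.*

*Proof.* Conditions (S1) and (S2) depend only on the age, so we work in $\mathfrak H_{\mathfrak D}$. There are arbitrarily large crosses with the same atomic types within and between their sequences. By universality, there are two $\mathbb Q$-indexed sequences with these types. By homogeneity, some element $c$ splits both.

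Take two members of the first sequence with different types to $c$. Choose a type $\tau_-$ to $c$ that occurs infinitely often before both, and a type $\tau_+$ that occurs infinitely often after both. If $\tau_-\ne\tau_+$, let $\alpha=\tau_-$. Otherwise, one of the two members has a type $\alpha\ne\tau_-$ to $c$. In either case, for every $K$ there is a subsequence $a_{-K},\dots,a_K$ with
$$\alpha(a_i,c)\iff i\bowtie_1 0,$$
where $\bowtie_1$ is $\le$ in the first case and $=$ in the second. In the same way we obtain $\beta$, $\bowtie_2$ and $b_{-K},\dots,b_K$.

For $0\le i,j\le K$, the map that sends $a_{i'-i}$ to $a_{i'}$ and $b_{j'-j}$ to $b_{j'}$, for $0\le i',j'\le K$, is a partial isomorphism. Extend it to an automorphism, and let $c_{i,j}$ be the image of $c$. Then
$$\alpha(a_{i'},c_{i,j})\iff i'\bowtie_1i,\qquad\beta(b_{j'},c_{i,j})\iff j'\bowtie_2j .$$
In particular, the $c_{i,j}$ are pairwise distinct.

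Take $K=2N+3$. Let the variable $u$ range over $\{a_0,\dots,a_K\}$, and $v,v'$ over $\{b_0,\dots,b_K\}$. Write $x<_uy$ for $\neg\alpha(u,x)\wedge\alpha(u,y)$, and define $x<_vy$ in the same way with $\beta$. If $\bowtie_1$ is $\le$, then $c_{i,j}<_uc_{i',j'}$ holds for some $u$ iff $i<i'$. The same applies to the second coordinate.

We define distinct elements $z_0,\dots,z_{N-1}$ and a formula $\theta(x,y,\bar w)$, with a range for each variable in $\bar w$, such that:

$(*)$ values $\bar w$ in these ranges with $\theta(z_i,z_j,\bar w)$ exist if $j=i+1$, and only if $|i-j|\le1$.

Up to symmetry, there are three cases.

- *Both relations are $=$.* Let $z_i=c_{\lceil i/2\rceil,\lfloor i/2\rfloor}$, and let $\theta$ be $(\alpha(u,x)\wedge\alpha(u,y))\vee(\beta(v,x)\wedge\beta(v,y))$. The elements $z_i,z_j$ share a coordinate iff $|i-j|\le1$.
- *Both relations are $\le$.* Let $z_i=c_{2i+3,2i}$ for odd $i$ and $z_i=c_{2i,2i+3}$ for even $i$. Let $\theta$ be $(x<_uy\wedge y<_vx)\vee(y<_ux\wedge x<_vy)$. The two coordinates order $z_i,z_j$ in opposite ways iff $|i-j|=1$.
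- *The first is $=$ and the second is $\le$.* Let $z_i=c_{i,2i}$, and let a further variable $x'$ range over $\{c_{i,2i+3}\mid i<N\}$. Let $\theta$ be $\alpha(u,x)\wedge\alpha(u,x')\wedge x<_vy\wedge y<_{v'}x'$. For $x=z_i$ and $y=z_j$, this can be satisfied iff $2i<2j<2i+3$, that is, iff $j=i+1$.

For each residue modulo $4$, we use the test
$$\theta(x,y,\bar w)\wedge\theta(x,y',\bar w')\to y=y'.$$
Here $x$ ranges over all keys of the first row. The variables $y$ and $y'$ range over the keys of the first and second row whose indices have the given residue. The variables in $\bar w$ and $\bar w'$ range over the corresponding full columns of the first and second row. Since $\bar w$ has at most four variables, the width is at most $11$.

For (S1), take the keys $z_i$, and let $\bar w_i$ witness $(*)$ for $(z_i,z_{i+1})$. At the last index, take any values in the ranges. If the premise of a test holds, the indices of $y$ and $y'$ differ by at most two. They have the same residue modulo $4$, so they are equal.

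For (S2), let $(x_i,\bar w_i)_i$ and $(y_i,\bar w'_i)_i$ be legal rows with $x_i=y_i$. Instantiating a test with $x_i$, $x_{i+1}$, $y_{i+1}$, $\bar w_i$ and $\bar w_i'$ gives $x_{i+1}=y_{i+1}$. ∎

**Theorem 19.** *Let $\mathfrak D$ be a binary ExpTime-$\omega$-admissible domain.*

1. *If $\mathfrak D$ is dp-minimal, consistency in $\mathcal{ALC}^*_k(\mathfrak D)$ is ExpTime-complete for every fixed $k$.*
2. *Otherwise, it is 2ExpTime-complete for every fixed $k\ge11$.*

*Proof.* In the first case, Lemma 17 applied to $\mathfrak H_{\mathfrak D}$ gives a lexicographic structure with the age of $\mathfrak D$. Both structures are universal, so they have the same consistent ontologies, and Theorem 11 applies. The second case follows from Theorem 5 and Lemmas 13 and 18. ∎

## 7. Conclusion

The ExpTime bound of [1] extends to feature paths of every fixed length, with no further assumption on the domain. For unbounded length, the standard examples separate: with atomic restrictions, $\mathfrak Q$ stays in ExpTime, while Allen's algebra and RCC8 become 2ExpTime-complete. For binary ExpTime-$\omega$-admissible domains and fixed width at least $11$, dp-minimality determines which of the two complexities occurs. As ExpTime $\ne$ 2ExpTime, this separation is unconditional.

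Our classification at fixed width is incomplete in two respects. For binary domains that are not dp-minimal, widths below $11$ remain open, apart from cases such as those of Theorem 14. For predicates of higher arity, Theorem 11 and Lemma 13 give a sufficient condition for each side, but not a dichotomy. We have also not treated inverse roles or nominals.

## A. Omitted Proofs for Section 3

*Proof of Lemma 2.* We let one element represent all named individuals. For each individual name $a$, introduce fresh copies $A_a,f_a,r_a$ of the concept, feature and role names. Translate paths into sets of paths by
$$f^a=\{f_a\},\qquad (rp)^a=\{r_ap\}\cup\bigcup_{r(a,b)\in\mathcal A}p^b .$$
The translation $C\mapsto C^a$ of concepts commutes with the Boolean operators, maps $A$ to $A_a$, and replaces each path $p$ of a CD-restriction by $p^a$. For existential restrictions, put
$$(\exists r.C)^a=\exists r_a.C\ \sqcup\bigsqcup_{r(a,b)\in\mathcal A}C^b .$$

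Let $C_0$ be the conjunction of all $C^a$ with $C(a)\in\mathcal A$, and of all $(\neg C\sqcup D)^a$ with $C\sqsubseteq D\in\mathcal T$ and $a$ occurring in $\mathcal A$. Each member of $p^a$ is determined by a suffix of $p$ and an individual name. Hence $C_0$ has polynomially many distinct subconcepts and polynomial size.

Given a model $\mathcal I$ of the ontology, choose any element $d_0$. Interpret $A_a,f_a,r_a$ at $d_0$ as $A,f,r$ are interpreted at $a^{\mathcal I}$.

Conversely, take a model of $\mathcal T$ with an element $d_0$ satisfying $C_0$, and add a new element for each name $a$. Read its concept names, feature values and successors from the symbols $A_a,f_a,r_a$ at $d_0$, and add the edges asserted in $\mathcal A$. The old elements are unaffected, since no edge leads from them to a new element.

In both directions, induction shows that $p^a$ at $d_0$ has the same values as $p$ at $a$, and that $C^a$ holds at $d_0$ iff $C$ holds at $a$. So the ontology is consistent iff $C_0$ is satisfiable w.r.t. $\mathcal T$.

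We obtain a tree model by selecting witnesses, as in [7]. Unravel a model from an element of $C_0$. This preserves the value sets of all paths, and hence all concepts. At each node, choose a witness for every true $\exists r.C\in\mathcal M$, and a witnessing role chain for every variable of every true CD-restriction in $\mathcal M$. Keep the least set of nodes that contains the root and all nodes on the chains and witnesses chosen for its members.

The children of a kept node are demanded by that node or by its ancestors at distance less than $\ell$, so there are at most $\ell n$ of them. True CD-restrictions keep their witnesses. False ones stay false, because value sets only shrink. By induction, all concepts in $\mathcal M$ keep their truth values. ∎

## B. Omitted Proofs for Section 6

*Proof of Claim A.* Let $\mathfrak N$ be an $\aleph_1$-saturated elementary extension of $\mathfrak H$. It has the same age, so it has no $n_0$-cross. Fix an orbit $X$ of $\mathfrak H$ of weight $s$ and an ultrafilter $\mathcal U$ on $X$. For a subset $B$ of $\mathfrak N$, let $X_{\mathcal U}(B)$ be the set of elements $y$ of $\mathfrak N$ that have the atomic type of $X$ and satisfy
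$$\{x\in X\mid \mathrm{tp}(b,x)=\mathrm{tp}(b,y)\}\in\mathcal U\quad\text{for all }b\in B .$$

We show that, for some finite $B$, the set $X_{\mathcal U}(B)$ realizes fewer than $s$ types of triples. Suppose not. By saturation, $X_{\mathcal U}(B)$ then realizes all $s$ types for every countable $B$. For any type $\tau$ of a triple in $X$, we can therefore choose triples $A_1,A_2,\dots$ of type $\tau$ with
$$A_i\subseteq X_{\mathcal U}(H\cup A_1\cup\dots\cup A_{i-1}).$$

All elements of $X_{\mathcal U}(H)$ have the same type over $H$. So all pairs in $A_i\times A_j$ with $i<j$ have one atomic type $q$, which does not depend on $\tau$. Since $s>1$, some $\tau$ has two distinct entries, and hence $q$ does not contain equality. Thus the complement of $q$ on $X$ is reflexive.

It is also transitive. Otherwise, take $x,y,z\in X$ with $\neg q(x,y)$, $\neg q(y,z)$ and $q(x,z)$. Let $\tau$ be their type and write $A_i=(x_i,y_i,z_i)$. The sequences $x_1,\dots,x_{n_0}$ and $z_{n_0},\dots,z_{2n_0-1}$ are indiscernible, and all pairs from the first to the second have type $q$. The element $y_{n_0}$ splits both, which gives an $n_0$-cross.

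Finally, $X$ contains arbitrarily long sequences whose increasing pairs have type $q$, since $\mathfrak N$ does. So the preorder has infinitely many classes and $X$ is layered, contrary to the assumption.

Let $B_{\mathcal U}$ be the finite set just obtained. We have $X\cap X_{\mathcal U}(B_{\mathcal U})\in\mathcal U$. The space of ultrafilters on $X$ is compact, so finitely many of the sets $X_{\mathcal U}(B_{\mathcal U})$ cover $X$. Let $C$ be the union of the corresponding sets $B_{\mathcal U}$, over all orbits $X$ of weight $s$.

Take a countable elementary substructure of $\mathfrak N$ that contains $H\cup C$. It is isomorphic to $\mathfrak H$. Add predicates for the types over $C$, and keep only the orbits that meet $H$. The result is homogeneous and has no $n_0$-cross. Its reduct lies between $\mathfrak H$ and $\mathfrak N$, so it has their age.

An orbit of the result that meets an old orbit $X$ of weight $s$ lies in one of the chosen sets $X_{\mathcal U}(B_{\mathcal U})$. Its weight is therefore less than $s$. The other orbits have weight less than $s$ already. ∎

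*Proof of Claim B.* Let $q$ witness that $X$ is layered. If $q$ equals its converse, its complement is an equivalence relation, and we identify the classes with $\mathbb Q$ arbitrarily. We call this the *symmetric case*.

Otherwise $q$ is disjoint from its converse and linearly orders the classes. There is a chain of three classes, so by homogeneity the order is dense and has no endpoints. We identify it with $\mathbb Q$, and call this the *ordered case*.

In both cases we have a surjection $\pi\colon X\to\mathbb Q$ such that $\pi(x)<\pi(x')$ implies $q(x,x')$. Write $X_J$ for the preimage in $X$ of an open interval $J$. We use the following observation.

$(\dagger)$ If $c$ splits $X_J$, then it splits an indiscernible sequence of length $n_0$ in $X_J$.

To see this, take two elements of $X_J$ with different types to $c$. If they lie in the same class, an element of another class differs in type from at least one of them. So we may assume that they lie in different classes. Add elements of further classes in $X_J$ and sort them by $\pi$.

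By $(\dagger)$, no element splits both $X_J$ and $X_{J'}$ for disjoint intervals $J,J'$, as that would give an $n_0$-cross. For $c\in W$, put
$$\xi=\sup\{t\in\mathbb R\mid c\text{ does not split }X_{(-\infty,t)}\},$$
where $\sup\emptyset=-\infty$. Then $c$ does not split $X_{(-\infty,\xi)}$. For every $t>\xi$, it splits $X_{(-\infty,t)}$, and hence does not split $X_{(t,\infty)}$. So it does not split $X_{(\xi,\infty)}$ either.

Since $c$ splits $X$, the number $\xi$ is finite. It is the only number with these two properties, since otherwise two overlapping unsplit sets would cover $X$. Put $\pi(c)=\xi$. This extends the map on $X$. The same overlap argument shows that
$$c\in H\text{ splits }X_J\iff c\in W_J.\tag{3}$$

In the ordered case, an automorphism $g$ induces an increasing bijection of $\mathbb Q$. This extends to an increasing bijection $\bar g$ of $\mathbb R$, and uniqueness gives $\pi(gc)=\bar g(\pi(c))$.

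In the symmetric case, $c$ has the same type to the elements on both sides of $\pi(c)$. Otherwise we would obtain a cross from $2n_0$ elements of different classes, arranged in two sequences that each meet both sides. Hence $\pi(c)$ is rational, and it names the unique class whose complement in $X$ is not split by $c$. Again $\pi(gc)=\bar g(\pi(c))$, where $\bar g$ is the induced permutation of the classes. This proves property 1.

For property 2, choose a finite set $F_0\subseteq X_J$. In the ordered case, it consists of two elements whose values under $\pi$ strictly enclose $\pi(F)$. In the symmetric case, it has one element from each class in $\pi(F)$.

Map $F_0$ to elements of distinct classes in $X_{J'}$, preserving the order. By (3), no element of $C$ splits $X_J$. So this map, together with the identity on $C$, is a partial isomorphism. Any automorphism extending it maps $F$ into $W_{J'}$. ∎

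*Proof of Claim C.* Let $t\ge2$ bound the number of atomic types of pairs. Suppose that $S_0\subseteq W_J$ is a finite set of more than $t^M$ elements with pairwise different types over $H\setminus W_J$. We derive a contradiction for an $M$ that depends only on $t$ and $n_0$.

For $i=1,\dots,M$, choose $b_i\in H\setminus W_J$ that splits $S_{i-1}$. Let $S_i$ be a largest subset of $S_{i-1}$ that $b_i$ does not split, and choose $c_i\in S_{i-1}\setminus S_i$. Finally, choose $c_*\in S_M$. Then
$$\mathrm{tp}(b_i,c_j)=\mathrm{tp}(b_i,c_*)\ \text{ for }i<j,\qquad \mathrm{tp}(b_j,c_j)\ne\mathrm{tp}(b_j,c_*).$$

By (3), each $b_i$ has a single type to all elements of $X_J$. If $M$ is large enough, Ramsey's theorem gives an indiscernible subsequence of the $b_i$ of length $n_0$ on which both this type and $\mathrm{tp}(b_i,c_*)$ are constant.

Let $b_j$ be its last member. Then $c_j$ splits the subsequence. By (3) and $(\dagger)$, $c_j$ also splits an indiscernible sequence of length $n_0$ in $X_J$. The two sequences and $c_j$ form an $n_0$-cross, a contradiction. ∎
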